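# Exact Active Set Identification at the Cost of One Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the time that screening rules need to identify an active set diverge as a non-degeneracy margin tends to zero. Methods that avoid the margin may restart a solver once for each variable they fix. We show that well-conditioned problems require neither cost. Strongly convex problems of size $N$ with separable piecewise quadratic terms can be solved exactly in $\tilde O(N^\omega)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Under a sparse eigenvalue condition, a Lasso with $n$ observations, $p$ features and $s$ nonzero coefficients can be solved exactly in $\tilde O(np+ns^2)$ operations. Neither bound involves a margin, a smallest coefficient or a target accuracy.

## 1 Introduction

Once the support and the signs of a Lasso solution are known, one least squares fit gives the solution. The same is true of the elastic net, non-negative least squares and support vector machines. Safe screening rules [2, 3] try to reach this situation early, by certifying the status of variables while a solver runs.

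Ndiaye, Fercoq and Salmon [1] studied how long this takes. For a smooth loss, a strongly convex penalty and a linearly convergent solver, their iteration bound grows like $\log(1/\delta)$, where the margin $\delta$ measures the smallest slack of an inactive dual constraint. This margin tends to zero whenever the regularization parameter approaches a value at which a feature enters. The bound is therefore not controlled by the size and conditioning of the problem.

Variable fixing in the manner of Tardos [6] removes $\delta$, but it may need one restart per variable. This leads to about $N^3$ operations for a dense problem of size $N$, and to about $nps$ for a sparse Lasso.

We show that, for bounded condition numbers, finding the active set costs only a polylogarithmic factor more than using it. The contributions are the following.

- **Identification in matrix multiplication time.** A contractive, coordinatewise piecewise affine system of $N$ equations can be solved exactly in $\tilde O(N^\omega)$ operations when its contraction factor is fixed (Theorem 8). For condition number $\kappa$, this gives $\tilde O(\kappa^{5/2}N^\omega)$ for box-constrained quadratic programs, the elastic net and related models (Corollary 9).

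- **Identification in nearly linear time.** A Lasso with sparse condition number $\kappa$ can be solved exactly in $\tilde O(\kappa n(p+s^2+\kappa^2s))$ operations (Theorem 10). For bounded $\kappa$ and $s\le\sqrt p$, this is the cost of reading the data, up to logarithms.

Both algorithms are randomized. Their output is always exact, including on degenerate instances, and the bounds hold in expectation. To our knowledge, no margin-free bound below $N^3$, respectively $nps$, was known even for $\kappa=2$. The results concern exact arithmetic, and we make no claim about floating point behavior.

**Notation.** We count arithmetic operations, square roots, comparisons and random bits at unit cost. We fix any $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Inversion then has the same cost [26]. The symbol $\tilde O$ hides powers of logarithms of the dimensions, the numbers of pieces and the conditioning parameters. Bounds on the conditioning parameters are given to the algorithms.

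Norms are Euclidean or spectral unless indicated. We write $u_T$ for the restriction of a vector to $T$, padded with zeros when needed, and $X_T$ for the columns of a matrix indexed by $T$. The $k$-th largest absolute entry of $w$ is $w_{[k]}$, with $w_{[k]}=0$ if $w$ has fewer than $k$ entries.

## 2 General framework

As in [1], we are interested in
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p} f(X\beta)+\Omega(\beta),\qquad X\in\mathbb R^{n\times p}.\tag{1}$$
Here $f=\sum_if_i$ and $\Omega=\sum_j\Omega_j$ are sums of proper, closed, convex, piecewise quadratic functions of one variable. Given the exact dual solution $\hat\theta=-\nabla f(X\hat\beta)$, the active set is read from $X^\top\hat\theta$. It thus suffices to solve (1) exactly.

### 2.1 Fixed point formulation

We work with the equation
$$z=b+A\varphi(z),\qquad A\in\mathbb R^{N\times N},\qquad \|A\|\le1-\gamma,\tag{2}$$
where $\gamma\in(0,1]$ and $\varphi(z)=(\varphi_i(z_i))_i$. Each $\varphi_i$ is 1-Lipschitz and piecewise affine, and is given by its pieces and a sorted list of at most $q$ breakpoints. By adding an artificial breakpoint, we assume that no list is empty. Equation (2) has a unique solution $\hat z$.

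The next reduction is the Peaceman–Rachford transformation [25].

**Proposition 1.** *Let $h$ be a separable, proper, closed, convex, piecewise quadratic function on $\mathbb R^N$, with a bounded number of pieces per coordinate. Suppose that, for some $\mu>0$,*

1. *$M$ is symmetric and $\mu I\preceq M\preceq\kappa\mu I$, or*
2. *$\langle Mx,x\rangle\ge\mu\|x\|^2$ for all $x$, and $\|M\|^2\le\kappa\mu^2$.*

*Then the inclusion $0\in Mx+c+\partial h(x)$ reduces in $O(N^\omega)$ operations to (2) with $\gamma=1/(2\sqrt\kappa)$.*

*Proof.* Put $t=1/(\mu\sqrt\kappa)$ and $\varphi=2\,\mathrm{prox}_{th}-\mathrm{id}$. This map is separable, 1-Lipschitz and piecewise affine. The pairs with $u\in\partial h(x)$ are exactly those of the form $x=(z+\varphi(z))/2$, $tu=(z-\varphi(z))/2$. The equation $Mx+c+u=0$ then becomes (2), with
$$A=(I+tM)^{-1}(I-tM),\qquad b=-2t(I+tM)^{-1}c.$$
In the first case, $\|A\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In the second case, a unit vector $x$ satisfies $\|x+tMx\|\le2$, so
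$$\frac{\|x-tMx\|^2}{\|x+tMx\|^2}=1-\frac{4t\langle Mx,x\rangle}{\|x+tMx\|^2}\le1-\frac1{\sqrt\kappa}.$$
The two factors of $A$ commute, so this bounds $\|A\|^2$. Both cases give $\|A\|\le1-\gamma$. ∎

### 2.2 Examples

**Penalized least squares.** For $f=\frac12\|y-\cdot\|^2$ and $X$ of full column rank, take $M=X^\top X$, $c=-X^\top y$ and $h=\Omega$. This covers the Lasso and non-negative least squares.

**Box constraints and complementarity.** Taking for $h$ the indicator of a box or an orthant gives box-constrained quadratic programs and linear complementarity problems.

**Smooth loss and strongly convex penalty.** Suppose that $\nabla f$ is $\nu$-Lipschitz and $\Omega$ is $\mu$-strongly convex, as in the linear regime of [1]. The optimality conditions are $X^\top\theta\in\partial\Omega(\beta)$ and $X\beta\in\partial f^*(-\theta)$. Put $x=(x_1,x_2)=(\sqrt\mu\,\beta,-\theta/\sqrt\nu)$ and $Y=\sqrt{\nu/\mu}\,X$. The conditions become $0\in Mx+\partial h(x)$, where
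$$M=\begin{pmatrix}I&Y^\top\\-Y&I\end{pmatrix},\qquad h(x)=\Omega(x_1/\sqrt\mu)+f^*(\sqrt\nu\,x_2)-\tfrac12\|x\|^2 .$$
The function $h$ is convex, and the second case of Proposition 1 applies with $\kappa=1+\nu\|X\|^2/\mu$. This covers the squared, Huber and squared hinge losses with ridge or elastic net penalties.

### 2.3 Identification rules

**Definition 2 (States and cuts).** A *state* $\Sigma$ gives each coordinate $i$ a closed interval $I_i$ whose finite endpoints are breakpoints of $\varphi_i$. It is *valid* if $\hat z_i\in I_i$ for all $i$.

Let $U$ be the set of coordinates $i$ for which the interior of $I_i$ contains a breakpoint. For $i\in U$, the *anchor* $a_i$ is the lower median of these breakpoints. The vector of *offsets* is $w=\hat z_U-a$.

A *cut* at $i\in U$ replaces $I_i$ by $I_i\cap(-\infty,a_i]$ or by $I_i\cap[a_i,\infty)$.

We start from $I_i=\mathbb R$, so at most $N\lceil\log_2(q+1)\rceil$ cuts can ever be made. For $i\notin U$, we write $\varphi_i(t)=\sigma_it+d_i$ on $I_i$, where $|\sigma_i|\le1$. If a valid state has $w=0$, we know an affine piece containing each $\hat z_i$, and one linear system gives $\hat z$.

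The safe sphere test takes the form
$$\|x-w\|\le r\ \text{ and }\ |x_i|>r\quad\Longrightarrow\quad \operatorname{sign}w_i=\operatorname{sign}x_i .\tag{3}$$
A coordinate that passes this test can be cut without losing validity.

Every vector solves (2) for some $b$. The offsets can therefore be $\eta,\eta^2,\dots,\eta^N$, in an unknown order and with $\eta$ arbitrarily small. The classical remedy is to eliminate the coordinates outside $U$ and to restart from the anchors. The initial error is then $\|w\|$, and the largest offset soon passes the test. In this example, however, each restart reveals one pivot and costs about $N^2$ operations.

We use the following observation. A restart yields few cuts only when $w$ is nearly sparse, and in that case a few random combinations of the equations suffice to find them.

## 3 Screening from a sketch

Let $D$ be the least integer with $2^D>N\lceil\log_2(q+1)\rceil$. For $0\le\ell\le D$, set
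$$\varepsilon=\frac{\gamma}{32D},\qquad \Lambda=\frac{1000N}{\gamma^2},\qquad m_\ell=2^{\ell+1}\Big\lceil\frac{256}{\gamma^2}\Big\rceil,\qquad \rho_\ell^2=1-\frac\gamma2\Big(1+\frac\ell D\Big).$$
In particular, $\rho_\ell^2\le1-\gamma/2$ and $\rho_\ell\le1-\gamma/4$.

Exact Schur complements are too expensive to maintain. We replace them by maps that are only required to contract on sparse perturbations of the anchors.

**Definition 3 (Models).** Let $\Sigma$ be valid. A pair $(z,v)\in\mathbb R^U\times\mathbb R^U$ is *$m$-admissible* if

- $|v_i-\varphi_i(\hat z_i)|\le|z_i-\hat z_i|$ for all $i\in U$, and
- $(z_i,v_i)=(a_i,\varphi_i(a_i))$ for all but at most $m$ indices.

An affine map $R:\mathbb R^U\times\mathbb R^U\to\mathbb R^N$ is a *model of order $\ell$* for $\Sigma$ if every $m_\ell$-admissible pair satisfies
$$\|z-\hat z_U-R(z,v)\|\le\rho_\ell\|z-\hat z_U\|.\tag{4}$$

For the initial state, $R(z,v)=z-b-Av$ is a model of order $D$. Indeed, the left side of (4) equals $\|A(v-\varphi(\hat z))\|$, and $1-\gamma\le\rho_D$.

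We use the standard subspace embedding bound [24, Theorem 4.6.1]. There is an absolute constant $C$ with the following property. Let $E$ be a subspace of dimension $d$ and let $\varepsilon,\eta\in(0,1)$. Let $S$ have $h\ge C\varepsilon^{-2}(d+\log(2/\eta))$ rows and independent uniform entries in $\{\pm h^{-1/2}\}$. Then, with probability at least $1-\eta$,
$$|\langle Su,Su'\rangle-\langle u,u'\rangle|\le\varepsilon\|u\|\|u'\|\qquad\text{for all }u,u'\in E.\tag{5}$$

**Definition 4 (Faithful sketches).** Given $(\Sigma,R)$, list the vector $R(a,\varphi(a))$, the $2|U|$ columns of the linear part of $R$, and the $N$ coordinate vectors. A matrix $S$ is *faithful at order $\ell$* if (5) holds on every subspace spanned by at most $3m_\ell+1$ listed vectors.

There are at most $(3N+1)^{3m_\ell+1}$ such subspaces. Hence, for fixed $(\Sigma,R)$, a random sign matrix with $\tilde O(2^\ell/\gamma^4)$ rows is faithful with probability at least $1-2^{-D-1}$.

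The value $g$ of $R$ at an $m_\ell$-admissible pair lies in the span of at most $2m_\ell+1$ listed vectors. For a faithful $S$, it follows that
$$\tfrac12\|g\|\le\|Sg\|\le2\|g\|,\qquad \|(S^\top Sg-g)_T\|\le\varepsilon\|g\|\quad\text{whenever }|T|\le m_\ell.\tag{6}$$

For the rest of this section, we fix $1\le\ell\le D$ and $k=2^\ell$. We assume that $R$ is a model of order $\ell$ for a valid state $\Sigma$, and that $S$ is faithful at order $\ell$. We let $\Sigma'$ be any valid state obtained from $\Sigma$ by at most $k$ cuts, and denote its data by $U',a',w'$. This state may depend on $S$.

### 3.1 Elimination of screened coordinates

Let $K=U\setminus U'$. Given a pair $(z,v)$ on $U'$ and a vector $x\in\mathbb R^K$, extend the pair to $U$ by $(x_i,\sigma_ix_i+d_i)$ for $i\in K$. The value of $R$ at the extended pair has the form $R_0(z,v)+Gx$, with $R_0$ affine. We choose $x$ so that $S_K^\top S(R_0+Gx)=0$. This gives
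$$R'=R_0-G\,(S_K^\top SG)^{-1}S_K^\top SR_0,\tag{7}$$
with $R'=R$ if $K$ is empty.

**Lemma 5 (Elimination).** *The matrix $S_K^\top SG$ is invertible, and $R'$ is a model of order $\ell-1$ for $\Sigma'$. Moreover, (6) holds for the value $g$ of $R'$ at any $m_{\ell-1}$-admissible pair.*

*Proof.* Let $(z,v)$ be $m_{\ell-1}$-admissible for $\Sigma'$. For every $x$, its extension is $m_\ell$-admissible for $\Sigma$. Indeed, the validity of $\Sigma'$ gives $\varphi_i(\hat z_i)=\sigma_i\hat z_i+d_i$ on $K$, which implies the first condition. The second holds because at most $k$ coordinates were cut and $m_{\ell-1}+k\le m_\ell$.

Apply (4) with $x=\hat z_K+tu$, divide by $t$ and let $t\to\infty$. This gives $\|u-Gu\|\le\rho_\ell\|u\|$ for all $u\in\mathbb R^K$. The vectors $u$ and $Gu$ lie in the span of $3|K|$ listed vectors, so
$$\langle Su,SGu\rangle\ge(1-\rho_\ell-2\varepsilon)\|u\|^2>0\qquad(u\ne0).$$
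This proves invertibility. Since $g=R'(z,v)$ is a value of $R$ at an $m_\ell$-admissible pair, it satisfies (6).

Now let $x$ be the chosen extension, and put $e=z-\hat z_{U'}$ and $u=x-\hat z_K$. These two vectors are orthogonal. By (4),
$$\|e+u-g\|^2\le\rho_\ell^2(\|e\|^2+\|u\|^2),\qquad\text{hence}\qquad\|g\|\le2(\|e\|+\|u\|).$$
Since $(S^\top Sg)_K=0$, (6) gives $\|g_K\|\le\varepsilon\|g\|$. Therefore
$$\begin{aligned}\|e-g\|^2&=\|e+u-g\|^2-\|u\|^2+2\langle u,g\rangle\\&\le\rho_\ell^2\|e\|^2-\tfrac\gamma2\|u\|^2+4\varepsilon\|u\|(\|e\|+\|u\|)\\&\le\rho_\ell^2\|e\|^2-\tfrac\gamma4\|u\|^2+4\varepsilon\|u\|\|e\|\\&\le\big(\rho_\ell^2+16\varepsilon^2/\gamma\big)\|e\|^2 .\end{aligned}$$
Finally, $16\varepsilon^2/\gamma\le\gamma/(2D)=\rho_{\ell-1}^2-\rho_\ell^2$. ∎

The loss is additive, which will allow $D$ nested eliminations.

### 3.2 Computation of screening tests

Let $H_m$ keep the $m$ entries of largest absolute value, or all entries if there are fewer than $m$. Starting from $x^0=0\in\mathbb R^{U'}$, iterate
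$$g^t=R'\big(a'+x^t,\varphi(a'+x^t)\big),\qquad x^{t+1}=H_{m_{\ell-1}}\big(x^t-(S^\top Sg^t)_{U'}\big).\tag{8}$$
Stop at $t_*=\lceil8\gamma^{-1}(D+1)\log\Lambda\rceil$, and apply the test (3) with
$$x=x^{t_*},\qquad r=8\|Sg^{t_*}\|/\gamma .$$
We call this computation a *probe*. It uses $R'$ only through the product $SR'$.

We say that a state is *$\ell$-flat* if its offsets satisfy $w_{[2^\ell]}\ge\Lambda^{-\ell-1}\|w\|$. Every state is $0$-flat, because $\Lambda\ge\sqrt N$.

**Lemma 6 (Probe).** *The radius $r$ is safe, that is, $\|x-w'\|\le r$. If $\Sigma'$ is $(\ell-1)$-flat but not $\ell$-flat, then at least $k/2$ coordinates pass the test.*

*Proof.* Write $w=w'$, $m=m_{\ell-1}$ and $e_t=\|x^t-w\|$. The pairs in (8) are $m$-admissible. By Lemma 5, $\|x^t-w-g^t\|\le(1-\gamma/4)e_t$, so $\gamma e_t/4\le\|g^t\|\le2e_t$. With (6), this gives
$$e_{t_*}\le r\le32e_{t_*}/\gamma,\tag{9}$$
which proves the first claim.

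Let $w^\circ=H_k(w)$, with support $I$, and let $\tau=\|w-w^\circ\|\le\sqrt N\,w_{[k]}$. Fix $t$. Let $u$ be the argument of $H_m$ in (8), let $J$ be the set of indices kept, and put $T=I\cup J$. Then
$$x^{t+1}-w^\circ=(u-w^\circ)_T-u_{I\setminus J}.$$
If $I\setminus J$ is nonempty, then $|J|=m$ and $|I\setminus J|/|J\setminus I|\le k/m\le\gamma^2/256$. The entries of $u$ on $I\setminus J$ are no larger in absolute value than those on $J\setminus I$, where $w^\circ$ vanishes. Hence $\|u_{I\setminus J}\|\le\frac\gamma{16}\|(u-w^\circ)_T\|$.

Since $|T|\le m_\ell$, (6) gives
$$\|(u-w)_T\|\le\|x^t-w-g^t\|+\varepsilon\|g^t\|\le(1-3\gamma/16)\,e_t .$$
Combining these estimates,
$$e_{t+1}\le\big(1+\tfrac\gamma{16}\big)\Big(\big(1-\tfrac{3\gamma}{16}\big)e_t+\tau\Big)+\tau\le\big(1-\tfrac\gamma8\big)e_t+3\tau .$$
Thus $e_{t_*}\le\Lambda^{-D-1}\|w\|+24\tau/\gamma$.

If $\Sigma'$ is not $\ell$-flat, then $w\neq0$ and $e_{t_*}\le25\sqrt N\gamma^{-1}\Lambda^{-\ell-1}\|w\|$. By (9) and $(\ell-1)$-flatness,
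$$e_{t_*}+r\le825\sqrt N\gamma^{-2}\Lambda^{-\ell-1}\|w\|<\Lambda^{-\ell}\|w\|\le w_{[k/2]}.$$
Each of the $k/2$ largest offsets therefore has $|x_i|\ge w_{[k/2]}-e_{t_*}>r$. ∎

## 4 Is finding the active set harder than solving a linear system?

### 4.1 Recursive screening

Take a complete binary tree with its root at level $D$ and its leaves at level $0$. For each node $\nu$ at level $\ell\ge1$, draw an independent sign matrix $S_\nu$ with $\tilde O(2^\ell/\gamma^4)$ rows, as specified after Definition 4.

A node is called with a state $\Sigma$ and an affine map $R$. The map is represented only by the products $S_{\nu'}R$, for $\nu'$ in the subtree of the node. At any time during the call, $R'$ denotes the map (7) built from this input $R$, the node's own sketch and the current state.

> **Screen**$(\nu)$, for a node at level $\ell$, with $k=2^\ell$.
>
> If $\ell=0$, return *flat*. Otherwise, do the following for each of the two children in turn.
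>
> 1. Compute $S_{\nu'}R'$ for all $\nu'$ in the subtree of the child. Call the child with the current state and $R'$. Let $j$ be the number of cuts made during that call.
> 2. If the child returned *flat*, compute $S_\nu R'$ for the new state and run a probe. If fewer than $k/2$ coordinates pass, return *flat*. Otherwise, cut $k/2-j$ of them according to (3).
>
> After both children, return *full*.

**Lemma 7.** *Suppose that a node at level $\ell$ receives a valid state and a model of order $\ell$. Suppose that each node called in its subtree has a sketch that is faithful for that node's input. Then the state remains valid and at most $2^\ell$ cuts are made. If the call returns* full*, exactly $2^\ell$ cuts are made. If it returns* flat*, the final state is $\ell$-flat.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ holds because every state is $0$-flat.

Let $\ell\ge1$. As long as the state is valid and at most $k$ cuts have been made, Lemma 5 shows that $R'$ is a model of order $\ell-1$. The induction hypothesis thus applies to each child, which makes $j\le k/2$ valid cuts.

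If the child returns *full*, then $j=k/2$. Otherwise the state is $(\ell-1)$-flat, and we apply Lemma 6. If fewer than $k/2$ coordinates pass, the state is $\ell$-flat and is returned unchanged. If at least $k/2$ pass, the additional cuts are valid and bring the count for this child to exactly $k/2$. ∎

### 4.2 Complexity of exact identification

**Theorem 8.** *Equation (2) can be solved exactly with an expected number of operations*
$$\tilde O\big(\gamma^{-4}N^\omega+\gamma^{-5}N^2\big).$$

*Proof.* Call the root with the initial state and $R(z,v)=z-b-Av$. When it returns, choose for each $i\notin U$ the affine piece on $I_i$, and for each $i\in U$ a piece adjacent to $a_i$. Solve the resulting system
$$(I-A\operatorname{diag}\sigma)z=b+Ad,$$
which is nonsingular because $\|A\operatorname{diag}\sigma\|<1$. Output $z$ if it satisfies (2). If it does not, or if a singular matrix was met in (7), start again with new sketches. Any output is correct.

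*Probability of success.* Before a node $\nu$ is called, $S_\nu$ is used only to form its own stored products. These influence no decision and no map $R$. The input of $\nu$ is therefore a function of the sketches of the nodes called earlier, and is independent of $S_\nu$. There are fewer than $2^D$ sketches. With probability at least $1/2$, every called node thus has a faithful sketch.

On this event Lemma 7 applies. The root cannot return *full*, because fewer than $2^D$ cuts are possible. The final state is then $D$-flat. Since $2^D>N$,
$$0=w_{[2^D]}\ge\Lambda^{-D-1}\|w\|.$$
Hence $w=0$, and the linear system gives $\hat z$.

*Cost of one attempt.* Consider a node at level $\ell$, with $k=2^\ell\le2^D=\tilde O(N)$. Each level of its subtree contributes $\tilde O(k/\gamma^4)$ sketch rows. The node therefore stores $\tilde O(k/\gamma^4)$ rows in total, each of length at most $2N+1$.

The products $S_{\nu'}R_0$ and $S_{\nu'}G$ are obtained from $S_{\nu'}R$ by column operations, in time linear in its size. With $S=S_\nu$, formula (7) gives
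$$S_{\nu'}R'=S_{\nu'}R_0-(S_{\nu'}G)\Big[(S_K^\top SG)^{-1}S_K^\top(SR_0)\Big].$$
Stack these identities over $\nu'$ and split all matrices into $k\times k$ blocks. Since $|K|\le k$, the cost is $\tilde O(\gamma^{-4}Nk^{\omega-1})$. A probe has $\tilde O(1/\gamma)$ iterations, each of cost $\tilde O(\gamma^{-4}kN)$.

A node performs at most four eliminations and two probes, and its level has $\tilde O(N/k)$ nodes. One level therefore costs
$$\tilde O\big(\gamma^{-4}N^2k^{\omega-2}+\gamma^{-5}N^2\big).$$
Summing over the $D$ levels gives the stated bound. The initial products at the root cost $\tilde O(\gamma^{-4}N^\omega)$, and the final system costs $O(N^\omega)$. These costs do not depend on faithfulness, and the expected number of attempts is at most two. ∎

Proposition 1 and Section 2.2 now give the following.

**Corollary 9.** *Assume a bounded number of pieces per coordinate. The exact solution and its active set can be computed at the following expected costs.*

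1. *For a box-constrained quadratic program in $N$ variables whose Hessian is positive definite with condition number $\kappa$: $\tilde O(\kappa^{5/2}N^\omega)$.*
2. *For Problem (1) with the squared loss, $n\ge p$, and $X^\top X$ of condition number $\kappa$: $O(np^{\omega-1})+\tilde O(\kappa^{5/2}p^\omega)$.*
3. *For Problem (1) with $\nabla f$ being $\nu$-Lipschitz and $\Omega$ being $\mu$-strongly convex: $\tilde O(\kappa^{5/2}(n+p)^\omega)$, where $\kappa=1+\nu\|X\|^2/\mu$.*

**Remark.** When $\varphi$ is the identity, (2) is a dense linear system. A bound below matrix multiplication time would therefore improve on the known exact linear solvers.

**Related works.** The identification bounds of [1, 4, 5] depend on the margin. Interior point methods such as [12, 13] have a cost that grows with the required accuracy. Margin-free bounds by variable fixing start with [6], and were extended to quadratic objectives in [7, 9]. That approach tolerates far worse conditioning than ours, but uses repeated solves. For example, [8] calls an approximate solver $O(m)$ times to decide linear feasibility with $m$ equations.

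For absolute value equations with $\|A\|_\infty<1/2$, Radons [10] fixes one sign per elimination step and obtains a cubic algorithm. See also [11] on the number of sign flips. Iteration (8) is iterative hard thresholding [18] with an enlarged support [19]. Choosing pivots from an updated sketch appears in randomized matrix factorizations [20]. The new ingredients here are the invariant (4), which survives sketched elimination, and the recursion on flatness.

## 5 Acceleration for sparse solutions

We now consider the Lasso,
$$\min_\beta\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad\lambda>0,$$
where $p$ may be much larger than $n$. This section uses nothing from the previous ones except (5).

**Theorem 10.** *Let $\hat\beta$ be a solution and let $s=\max(1,\|\hat\beta\|_0)$. Suppose that, for some $L>0$,*
$$\frac L\kappa\|h\|^2\le\|Xh\|^2\le L\|h\|^2\qquad\text{whenever }\|h\|_0\le10\kappa^2s.\tag{10}$$
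*Then an exact solution and the exact active set can be computed, without knowing $s$, with an expected number of operations*
$$\tilde O\big(\kappa n\,(p+s^2+\kappa^2s)\big).$$

For a standard Gaussian design with $n\ge Cs_0\log(ep/s_0)$, condition (10) holds with high probability for $\kappa=2$ and all $s\le s_0$ [27]. The cost is then $\tilde O(np+ns^2)$ for all $y$ and $\lambda$ with such a sparse solution. Up to logarithms, this is what one pays to solve and verify the problem by classical linear algebra when the signed support is given.

By rescaling, we take $L=1$. Let $J=\operatorname{supp}\hat\beta$ and $\hat\theta=y-X\hat\beta$. We index the dual constraints by $c=(j,\sigma)\in[p]\times\{\pm1\}$ and write
$$g_c(\theta)=\sigma X_j^\top\theta-\lambda,\qquad\delta_c=-g_c(\hat\theta)\ge0 .$$
The algorithm maintains two sets:

- a set $\mathcal C$ of unscreened constraints, which contains every $c$ with $\delta_c=0$;
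- a set $K\subseteq J$ of certified features, together with their correct signs $\sigma_K$.

Initially $\mathcal C$ contains all constraints and $K$ is empty.

### 5.1 Screening tests without a pass over the data

Define $\Phi(\theta,\tau)=\sum_{c\in\mathcal C}\min\big(1,g_c(\theta)^2/\tau^2\big)$.

**Lemma 11.** *There is a randomized data structure, built in $\tilde O(np)$ operations, that deletes a constraint from $\mathcal C$ in $\tilde O(n)$ operations and answers two queries.*

- *List$(\theta,\tau)$ returns all $c\in\mathcal C$ with $|g_c(\theta)|\ge\tau$, at cost $\tilde O(n)(1+\Phi(\theta,\tau))$.*
- *Max$(\theta)$ returns $v=\max_{c\in\mathcal C}g_c(\theta)$, with $\max\emptyset=-\infty$. It costs $\tilde O(n)(1+\Phi(\theta,v))$ if $v>0$, and $\tilde O(np)$ otherwise.*

*For any sequence of $\mathrm{poly}(\kappa p)$ operations fixed in advance, all answers and cost bounds are correct with probability at least $3/4$.*

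*Proof.* Place the $2p$ constraints at the leaves of a balanced binary tree. Draw a normalized sign matrix with $O(\log(2\kappa p))$ rows and columns $\xi_c$. A node with leaf set $B$ stores the affine map
$$\theta\mapsto\sum_{c\in B\cap\mathcal C}g_c(\theta)\,\xi_c .$$
The maps are built by summing from the leaves, and a deletion updates one path.

Let $E_B$ be twice the norm of this vector, which takes $\tilde O(n)$ operations to compute. By (5) in dimension one and a union bound, with probability at least $3/4$,
$$\|g_{B\cap\mathcal C}(\theta)\|\le E_B\le4\|g_{B\cap\mathcal C}(\theta)\|$$
for all nodes and all queries. We work on this event.

For List, descend from the root, open the nodes with $E_B\ge\tau$, and evaluate $g_c$ exactly at opened leaves. No required leaf is missed. Each opened node contributes at least $1/16$ to $\Phi(\theta,\tau)$. Nodes of equal depth are disjoint, so at most $16\Phi(\theta,\tau)$ are opened per depth.

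For Max, always open the pending node with the largest $E_B$. Stop when all pending values of $E_B$ are below the best $g_c$ found. The answer is then correct. Suppose that $v>0$. Until a maximizing leaf is opened, some pending node contains it and has $E_B\ge v$. Afterwards the stopping rule applies. Thus only nodes with $E_B\ge v$ are opened, and the previous count applies. If $v\le0$, opening the whole tree costs $\tilde O(np)$. ∎

### 5.2 Restarted safe screening

Let $\mathrm{ST}_\lambda$ denote soft thresholding. The algorithm repeats the following *phase*, in which $\theta^t=y-X\beta^t$.

> 1. **Refit.** Let $\beta^0$ be the vector supported on $K$ with $X_K^\top\theta^0=\lambda\sigma_K$. Compute $v=\mathrm{Max}(\theta^0)$. If $v\le0$, return $\beta^0$.
> 2. **Iterate.** Put $\tau_t=\kappa pv\,(1-\frac1{2\kappa})^t$, and let $T$ be the first index with $\tau_T\le v/(8\kappa p^2)$. For $t<T$, let $u=\mathrm{ST}_\lambda(\beta^t+X^\top\theta^t)$. Set $\beta_j^{t+1}=u_j$ if $j\in K$, or if $|u_j|>\tau_t$ and $(j,\operatorname{sign}u_j)\in\mathcal C$. Set the other entries to zero.
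> 3. **Screen.** Put $r=v/(4p)$. Add to $K$, with its sign, each $j$ with $|\beta^T_j|>r$. Delete from $\mathcal C$ each $c$ with $g_c(\theta^T)<-r$.

In step 2, the entries $u_j$ are computed directly on $K\cup\operatorname{supp}\beta^t$. The other entries that are kept correspond to constraints with $g_c(\theta^t)>\tau_t$, so List$(\theta^t,\tau_t)$ finds them. Step 3 uses List$(\theta^T,r)$.

We have $T=O(\kappa\log(2\kappa p))$. The thresholds $v$, $r$ and $\tau_0,\dots,\tau_T$ are all at least $\underline\tau=v/(16\kappa p^2)$. Using the sets $K$ and $\mathcal C$ at the start of the phase, define
$$V=\sum_{j\notin K}\min\big(1,\hat\beta_j^2/\underline\tau^2\big)\le s,\qquad W=\sum_{c\in\mathcal C}\min\big(1,\delta_c^2/\underline\tau^2\big).$$

**Lemma 12.** *If $v\le0$, then $\beta^0=\hat\beta$. If $v>0$, the following hold.*

1. *Step 3 preserves the invariants on $K$ and $\mathcal C$. It certifies every $j$ with $|\hat\beta_j|>2r$ and deletes every $c$ with $\delta_c>2r$.*
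2. *At least one new feature is certified, and the next value of $v$ is at most $v/2$.*
3. *Each iterate satisfies $|\operatorname{supp}\beta^t\setminus J|\le4\kappa^2V$.*
4. *Each pair $(\theta,\tau)$ among $(\theta^0,v)$, $(\theta^t,\tau_t)$ and $(\theta^T,r)$ satisfies $\|\theta-\hat\theta\|^2\le4\kappa^2V\tau^2$.*

*Proof. The refit.* The vector $h=\hat\beta-\beta^0$ is supported on $J$. It satisfies $Xh=\theta^0-\hat\theta$ and $X_K^\top Xh=0$. The constraints $(j,\operatorname{sign}\hat\beta_j)$ for $j\in J$ have zero slack, so they belong to $\mathcal C$. Hence
$$\|Xh\|^2=\langle Xh,X\hat\beta_{K^c}\rangle=\sum_{j\in J\setminus K}|\hat\beta_j|\,g_{(j,\operatorname{sign}\hat\beta_j)}(\theta^0)\le\max(v,0)\,\|\hat\beta_{K^c}\|_1.\tag{11}$$
If $v\le0$, then $h=0$ by (10).

Assume that $v>0$. The columns of $X$ have norm at most one, so $g_c(\theta^0)\le g_c(\theta^0)-g_c(\hat\theta)\le\|Xh\|$. Together with (10) and the first equality in (11), this gives
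$$v\le\|Xh\|\le\|\hat\beta_{K^c}\|\le\|h\|\le\sqrt\kappa\,\|Xh\|.\tag{12}$$
Moreover, (11) gives $\|h\|^2/\kappa\le v\sqrt s\,\|h\|$, so $\|h\|\le\tau_0$.

*The iterations.* Put $e_t=\|\beta^t-\hat\beta\|$ and $\psi(\tau)^2=\sum_{j\notin K}\min(\hat\beta_j^2,\tau^2)$. Note that $\psi(\tau_t)^2\le V\tau_t^2$. We prove by induction that
$$e_t\le2\kappa\psi(\tau_t),\qquad|\operatorname{supp}\beta^t\setminus J|\le4\kappa^2V.\tag{13}$$
For $t=0$, this follows from (12), because $\|h\|\le\tau_0$ implies $\psi(\tau_0)=\|\hat\beta_{K^c}\|$.

Assume (13) at $t$. Since $\hat\beta=\mathrm{ST}_\lambda(\hat\beta+X^\top\hat\theta)$, each entry of $u-\hat\beta$ is bounded in absolute value by the same entry of $(I-X^\top X)(\beta^t-\hat\beta)$. By (10), every set $B\supseteq J\cup\operatorname{supp}\beta^t$ with $|B|\le10\kappa^2s$ satisfies
$$\|(u-\hat\beta)_B\|\le(1-1/\kappa)\,e_t.\tag{14}$$

Let $F=\{j\notin J:|u_j|>\tau_t\}$. Suppose that $|F|>e_t^2/\tau_t^2$. Form $B$ by adding $\lfloor e_t^2/\tau_t^2\rfloor+1$ elements of $F$ to $J\cup\operatorname{supp}\beta^t$. Then $|B|\le s+8\kappa^2s+1\le10\kappa^2s$ and $\|(u-\hat\beta)_B\|>e_t$, which contradicts (14). Hence $|F|\le e_t^2/\tau_t^2\le4\kappa^2V$. This proves the support bound at $t+1$.

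Now take $B=J\cup\operatorname{supp}\beta^t\cup F$, outside which $\beta^{t+1}-\hat\beta$ vanishes. If step 2 discards an index $j\in J$, then $j\notin K$, and either $|u_j|\le\tau_t$ or $u_j$ has the sign opposite to $\hat\beta_j$. In both cases,
$$|\hat\beta_j|\le|u_j-\hat\beta_j|+\min(|\hat\beta_j|,\tau_t).$$
With (14), we obtain
$$e_{t+1}\le(1-1/\kappa)e_t+\psi(\tau_t)\le(2\kappa-1)\psi(\tau_t)\le2\kappa\psi(\tau_{t+1}).$$
The last step uses $\psi(\alpha\tau)\ge\alpha\psi(\tau)$ for $0<\alpha\le1$. This proves (13) and claim 3.

*The tests.* By (10) and (13), $\|\theta^t-\hat\theta\|\le e_t$ and $e_T\le2\kappa\sqrt s\,\tau_T\le r$. Thus each $\beta_j^T$ and each $g_c(\theta^T)$ is within $r$ of its optimal value. Claim 1 follows.

By (12), some $j\notin K$ has $|\hat\beta_j|\ge v/\sqrt p>2r$. This feature is certified, and in particular $V\ge1$. All coefficients left uncertified are at most $2r$ in absolute value. Applying (12) in the next phase bounds the next value of $v$ by $2r\sqrt p\le v/2$. This proves claim 2.

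Claim 4 holds for $(\theta^t,\tau_t)$ by (13), and for $(\theta^T,r)$ because $e_T\le r$. For $(\theta^0,v)$, note that at most $V$ entries of $\hat\beta_{K^c}$ exceed $2r$ in absolute value. By (12),
$$\|\hat\beta_{K^c}\|_1\le\sqrt V\|h\|+2rp\le2\sqrt{\kappa V}\,\|Xh\|.$$
Inserting this in (11) gives $\|\theta^0-\hat\theta\|=\|Xh\|\le2\sqrt{\kappa V}\,v$. ∎

### 5.3 Total cost

*Proof of Theorem 10.* First assume that the data structure behaves as stated in Lemma 11. By Lemma 12, there are at most $s$ phases with $v>0$, after which $\hat\beta$ is returned.

*Summing the weights.* Consider a constraint with slack $x$, or a coefficient of absolute value $x$. In each phase at whose start it is unscreened or uncertified, it contributes
$$\min\big(1,(16\kappa p^2x/v)^2\big)$$
to $W$ or to $V$. By claim 1, all these phases except possibly the last have $v\ge2px$. By claim 2, $v$ is at least halved from one phase to the next. The total contribution is therefore $O(\log(2\kappa p))$, whatever the value of $x$. Hence
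$$\sum_{\text{phases}}W=\tilde O(p),\qquad\sum_{\text{phases}}V=\tilde O(s).\tag{15}$$

*Cost of a phase.* We have $g_c(\theta)=-\delta_c+\sigma X_j^\top(\theta-\hat\theta)$. By claim 4, every query of the phase satisfies
$$\Phi(\theta,\tau)\le2W+4\|X^\top(\theta-\hat\theta)\|^2/\tau^2\le2W+16\kappa^2V\|X\|^2 .$$
Split the columns of $X$ into blocks of at most $10\kappa^2s$ columns. Each block has norm at most one by (10), so $\|X\|^2=O(1+p/(\kappa^2s))$.

By claim 3, the direct computations of one iteration cost $O(n(s+\kappa^2V))$. The queries and iterations of a phase therefore cost
$$\tilde O(\kappa n)\,\big(s+W+\kappa^2V+pV/s\big).$$
By (15), the sum over all phases is $\tilde O(\kappa n(p+s^2+\kappa^2s))$.

Updating $(X_K^\top X_K)^{-1}$ one feature at a time and computing all refits costs $O(ns^2)$. Building the tree, all deletions and the last Max query cost $\tilde O(np)$.

*Randomness.* With exact answers to its queries, the algorithm is deterministic. It thus defines a sequence of $\mathrm{poly}(\kappa p)$ operations that does not depend on the random signs. With probability at least $3/4$, the conclusions of Lemma 11 hold for this sequence. The actual run then coincides with it, by induction on the operations.

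Finally, one pass over $X$ checks the optimality conditions of the output and gives the active set $\{j:|X_j^\top\hat\theta|=\lambda\}$. We run independent attempts with doubling operation budgets. An attempt is abandoned if it exceeds its budget, divides by zero or fails the check. Once the budget exceeds the bound above, an attempt fails with probability at most $1/4$. The expected total cost is therefore within a constant factor of that bound. ∎

**Related works.** Under sparse eigenvalue conditions, Xiao and Zhang [14] reach accuracy $\epsilon$ with a number of passes that grows like $\log(1/\epsilon)$. Step 2 follows their use of a decreasing threshold to keep the iterates sparse. Exact homotopy [15] scans the features at every kink of the path, and for general designs there can be exponentially many kinks [16]. Clarkson's sampling method [17] also scans the constraints in every round.

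The tree in Lemma 11 is a dyadic heavy hitter search [21]. Related sketches track slacks in interior point methods [22]. Joint screening tests appear in [23], and safe certification of nonzero coefficients in [28]. The step that removes both the margin and the factor $s$ is the accounting in (15).

## 6 Conclusion

For well-conditioned piecewise quadratic problems, the margin in the bounds of [1] is not a source of arithmetic complexity. The active set can be found exactly in the time of one linear solve, up to logarithmic factors. For a sparse Lasso, it can be found in the time of one pass and one least squares fit, with the same proviso.

Several questions remain open. Our dependence on the condition number is polynomial, and we do not know whether it can be made logarithmic at the same cost in the dimension. We also do not obtain the term $ns^{\omega-1}$ in place of $ns^2$ in Theorem 10, nor the cost of ridge regression in Corollary 9(3) when $n$ and $p$ are very different. Logistic losses and group norms are outside our setting, since their solutions are not piecewise rational functions of the data.
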